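# Forwarding Without Repeating Smooths Its Own Traffic: The Delay of Many Rumors in Bounded-Degree Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the gossip protocol *forwarding without repeating* (`fwr`) of Gripon, Skachek and Rabbat, each node repeatedly sends a uniformly random (rumor, successor) pair that it has not yet sent. For $m$ rumors, out-degree at most $d$ and diameter $D$, their bound on the synchronous delay is $dmD$. We ask whether this random order pipelines the rumors, and at what cost. For fixed $d$, we prove that the delay on every strongly connected digraph is at most $dm+O(\sqrt{mD}+D)$ with high probability. Our main result concerns trees whose internal nodes all have out-degree $d\ge2$, with all rumors starting at the root. There the expected time to reach a node at depth $\ell\ge2$ is
$$dm+\Theta\big(\sqrt m+\ell\log(2+m/\ell)\big)\qquad(m+\ell\to\infty).$$
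Classical forwarding and network coding both need $dm+\Omega(\sqrt{m\ell})$ rounds on the same trees. The difference arises because each `fwr` relay damps the fluctuations of the stream it receives.

## 1 Introduction

We consider the time needed to spread many rumors with `fwr`. Gripon, Skachek and Rabbat [6] introduced this protocol to save transmissions, and showed that its delay is within a constant factor of optimal when the degree and the number of rumors are bounded. Their bound $dmD$ allows a whole batch to wait at every hop, and some sample paths do behave this way. We determine the typical behavior.

The question matters for the applications in [6], such as code updates, where a file is split into many pieces. It also concerns an unusual feature of `fwr`. A node calls a successor with probability proportional to the number of rumors it still owes that successor. This probability can be of order $1/m$, which suggests poor pipelining. On the other hand, a neglected successor becomes more likely to be called. We show that the second effect dominates.

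Pipelining is well understood for other protocols. Topkis [10] treated flooding in which a node uses all its links at once. On undirected graphs of maximum degree $d$, Avin et al. [1] proved an $O(d(m+D+\log n))$ bound for algebraic gossip [3]. Haeupler [7] sharpened this bound and showed that deterministic round-robin routing takes at most $dm+\min\{3n,dD\}$ rounds. These analyses rely on each neighbor being called regularly, or with probability at least $1/d$, so they do not cover `fwr`. We do not claim to improve on deterministic round robin.

Closest to our main result is the theory of queues in series, studied by Glynn and Whitt [5]. Coding along a line of lossy links reduces to this model [4], and two equal links already cause an excess delay of order $\sqrt m$ [9]. Martin [8] proved a universal law for i.i.d. service times with mean $\mu$ and variance $\sigma^2$, under a moment condition. As $m\to\infty$, the time per customer for $m$ customers to pass $\alpha m$ stations tends to $\mu+2\sigma\sqrt\alpha+o(\sqrt\alpha)$ for small $\alpha$. We find that `fwr` obeys a different law, with $\Theta(\alpha\log(1/\alpha))$ in place of $2\sigma\sqrt\alpha$.

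All our results concern the synchronous model and a fixed degree bound $d$.

- On every digraph, and for every placement of the rumors, the delay is at most $dm+O(\sqrt{mD}+D)$ with high probability. For $d\ge3$ the term $\sqrt{mD}$ is needed (Theorems 1 and 2). For a fixed digraph with one source, we also find the exact first-order term as $m\to\infty$ (Theorem 3).
- On every tree with the rumors at the root, the expected time to reach a given vertex at depth $\ell$ is at most $dm+O(\sqrt m+\ell\log 2m)$ (Theorem 4).
- If all internal vertices of the tree have out-degree $d$, the expected excess over $dm$ at depth $\ell\ge2$ has order exactly $\sqrt m+\ell\log(2+m/\ell)$, up to an additive constant. When $\ell\log m=o(\sqrt m)$, the excess has a Rayleigh limit law that does not depend on $\ell$ (Theorem 5).

The proofs use two standard ideas from the work above: tracing a delay backwards through busy periods, and taking a union bound over the resulting times. The new ingredients are a contraction of the backlog from one hop to the next, and an argument showing that the contraction must stop at logarithmic size.

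## 2 Notation, Assumptions, and Problem Formulation

Let $\mathcal G$ be a digraph with $n\ge2$ vertices and out-degrees at most $d$, where $d\ge2$. Each of $m$ bitstrings is initially held by one vertex, and every vertex is reachable from every initial holder. Let $D$ be the largest distance from an initial holder to another vertex.

In each round, every vertex may send one bitstring to one successor. *Time $t$* means the end of round $t$. We write $T_v$ for the first time at which $v$ knows all the bitstrings. The *delay* is $\mathcal D(\mathcal G)=\max_vT_v$.

In the *tree setting*, $\mathcal G$ is a rooted tree directed away from the root, to which any of the reverse edges may be added. All bitstrings start at the root. The tree is *$d$-uniform* if every vertex that has a child has out-degree $d$. This includes two examples from [6]: the directed complete $d$-ary tree, and the symmetric chain with an interior source ($d=2$).

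Logarithms are natural. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line.

## 3 Algorithms

### 3.1 Classical forwarding (`for`) and network coding (`nca`)

In both algorithms, each vertex calls a uniformly random successor, independently in every round. It sends a random known bitstring (`for`) or a random linear combination of what it knows (`nca`).

### 3.2 Forwarding without repeating (`fwr`)

A pair $(\mathbf c,v')$ is *pending* at $v$ if $v$ knows $\mathbf c$, the vertex $v'$ is a successor of $v$, and $v$ has not sent $\mathbf c$ to $v'$. In every round, each vertex sends a uniformly random pending pair, and is *idle* if it has none. This is the version analyzed in [6], in which a reception does not mark any pair as sent.

Fix a path $u_0,\dots,u_\ell$ of distinct vertices, and let $d_j$ be the out-degree of $u_j$. At time $t$, let

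- $K_j(t)$ be the number of bitstrings known to $u_j$;
- $W_j(t)$ be the number of transmissions made by $u_j$;
- $N_j(t)$ be the number of those made to $u_{j+1}$.

For $j<\ell$, define the *backlog* and the *imbalance* by
$$Q_j=d_jK_j-W_j,\qquad Z_j=W_j-d_jN_j .$$
The backlog counts the pending pairs, and $Q_j=0$ implies $Z_j=0$. If $Q_j>0$, the next transmission goes to $u_{j+1}$ with probability
$$\frac{K_j-N_j}{Q_j}=\frac1{d_j}\Big(1+\frac{Z_j}{Q_j}\Big).\tag{1}$$
In that case $Z_j$ falls by $d_j-1$, and otherwise it rises by $1$. Its expected change is therefore $-Z_j/Q_j$.

We realize these choices with independent uniform variables $U_j(r)\in[0,1]$. In round $r$, a non-idle $u_j$ sends to $u_{j+1}$ exactly when $U_j(r)$ is at most (1).

## 4 General digraph setting

Throughout this section, $b$ is an integer with $b\ge d_j$ for all $j<\ell$.

**Lemma 1.** *Suppose that at time $t$ the vertex $u_\ell$ lacks a bitstring initially held by $u_0$. Put $t_\ell=t$. For $j=\ell-1,\dots,0$, let $t_j$ be the last time $s\le t_{j+1}$ with $Q_j(s)=0$, or $0$ if there is none. Put $B_0=0$ and $B_j=N_{j-1}(t_j)$ for $j\ge1$. Then $t_0=0$, $N_j(t_j)\ge B_j$, and*
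$$W_j(s)\ge d_jB_j+s-t_j-1\qquad(t_j\le s\le t_{j+1}).\tag{2}$$
*Consequently,*
$$t+1\le bm+\sum_{j<\ell}\frac b{d_j}\big(1+Z_j(t_{j+1})^+\big).\tag{3}$$

*Proof.* If $t_0>0$, then $Q_j(t_j)=0$ for every $j<\ell$. By induction, each $u_j$ has then forwarded the missing bitstring by time $t_j$, a contradiction.

If $t_j>0$, then $W_j(t_j)/d_j=N_j(t_j)=K_j(t_j)\ge B_j$. If $t_j=0$, then $B_j=0$. In both cases $u_j$ transmits in rounds $t_j+2,\dots,t_{j+1}$, which gives (2). Taking $s=t_{j+1}$ yields
$$B_{j+1}\ge B_j+\frac{t_{j+1}-t_j}{b}-\frac{1+Z_j(t_{j+1})^+}{d_j}.$$
Sum over $j$ and use $B_\ell\le m-1$. ∎

The next lemma is proved in Appendix A.

**Lemma 2.** *There is an absolute constant $C$ such that, for all $t\ge1$ and $x\ge0$, the following holds with probability at least $1-e^{-x}$. Either $u_\ell$ knows at time $t$ all the bitstrings initially held by $u_0$, or*
$$K_\ell(t)\ge t/b-C\Big(\sqrt{(\ell+x)\,t/b}+\ell+x\Big).$$

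**Theorem 1.** *Let $0<\delta<1$ and $H=D+\log(n/\delta)$. With probability at least $1-\delta$, `fwr` satisfies*
$$\mathcal D(\mathcal G)\le d\big(m+C\sqrt{mH}+CH\big),$$
*where $C$ is absolute. In particular, for fixed $d$, the delay is at most $dm+O(\sqrt{mD}+D)$ with probability at least $1-1/n$.*

*Proof.* Apply Lemma 2, with $b=d$ and $x=\log(n^2/\delta)$, to a shortest path from each initial holder to each other vertex. At the stated time, the second alternative gives $K_\ell\ge m$. The last claim follows from $n\le2d^D$. ∎

The second-order term has the right order, as we show in Appendix B.

**Theorem 2.** *Let $d\ge3$. For every sufficiently large $D$ there is a tree of depth $D$ and maximum out-degree $d$ such that, for all sufficiently large $m$, we have $\mathcal D(\mathcal G)\ge dm+c\sqrt{mD}$ with probability at least $1/2$.*

For a single source, the first-order term is a bottleneck degree. The proof is in Appendix C.

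**Theorem 3.** *Fix $\mathcal G$, and let all bitstrings start at $u_0$. For $v\ne u_0$, let $b(v)$ be the minimum of $\max_{j<\ell}d_j$ over all paths $u_0,\dots,u_\ell=v$. Under `fwr`, $T_v/m\to b(v)$ in probability as $m\to\infty$.*

## 5 Tree setting

Let $u_0,\dots,u_\ell=v$ be the path from the root to $v$. Now $K_0=m$ and $K_j=N_{j-1}$ for $j\ge1$. Let $\mathcal F_j$ be generated by all the variables $U_i(r)$ with $i<j$. Since $W_j(t+1)=W_j(t)+\mathbf 1\{Q_j(t)>0\}$, the entire process $Q_j$ is $\mathcal F_j$-measurable. Write
$$Q_j^*=\max_tQ_j(t),\qquad Z_j^*=\max_t|Z_j(t)|,\qquad L=\log(2dm).$$

The key fact is that the imbalance is controlled by the square root of the *current* backlog, however long the vertex has been running.

**Lemma 3.** *For all $t$ and all real $\lambda$,*
$$\mathbb E[Z_j(t)\mid\mathcal F_j]=0,\qquad \mathbb E[e^{\lambda Z_j(t)}\mid\mathcal F_j]\le e^{\lambda^2d^2Q_j(t)/4}.\tag{4}$$
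*Moreover, $\mathbb EZ_j^*\le d\sqrt{L\,\mathbb EQ_j^*}$ and $\mathbb EZ_j^*\le C\sqrt m$.*

*Proof.* Condition on $\mathcal F_j$, and use induction on $t$. Put $q=Q_j(t)$. If $q\le1$, then $Z_j(t+1)=0$. Otherwise
$$Z_j(t+1)=(1-1/q)Z_j(t)+\zeta,$$
where, given the past, $\zeta$ has mean zero and lies in an interval of length at most $d$. Hoeffding's lemma bounds the new moment generating function by
$$\exp\Big(\frac{\lambda^2d^2}{4}\Big[\frac{(q-1)^2}{q}+\frac12\Big]\Big).$$
The bracket is at most $q-1\le Q_j(t+1)$, which proves (4).

The backlog is positive at exactly $d_jm$ times, and these are $\mathcal F_j$-measurable. The maximal inequality for sub-Gaussian variables gives $\mathbb E[Z_j^*\mid\mathcal F_j]\le d\sqrt{LQ_j^*}$. Jensen's inequality gives the first bound.

For the second, let $M$ be the martingale part of $Z_j$. The drift of $Z_j$ points towards zero, so starting from the beginning of the current excursion gives $Z_j^*\le d+2\max_t|M(t)|$. The martingale has at most $dm$ nonzero increments, each bounded by $d$. Apply Doob's inequality. ∎

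**Theorem 4.** *In the tree setting, let $v$ have depth $\ell\ge1$, and let $b=\max_{j<\ell}d_j$. Under `fwr`,*
$$\mathbb ET_v\le bm+C\big(\sqrt m+\ell\log 2m\big).$$

*Proof.* Call $j<\ell$ a *record* if $d_j>d_i$ for all $i<j$. There are at most $d$ records. For any other $j$, let $p=p(j)$ be the largest index below $j$ with $d_p\ge d_j$.

Given a time $s$, let $s'\le s$ be the last time with $Q_j(s')=0$. It exists because $Q_j(0)=0$. Then
$$Q_j(s)\le d_j\big(N_{j-1}(s)-N_{j-1}(s')\big)-(s-s'-1).$$
We have $N_{j-1}(s)\le N_p(s)$ and $N_{j-1}(s')\ge N_p(s')-\sum_{p<i<j}Q_i(s')$. Also,
$$d_j\big(N_p(s)-N_p(s')\big)\le s-s'+|Z_p(s)|+|Z_p(s')|.$$
Combining these gives
$$Q_j(s)\le1+|Z_p(s)|+|Z_p(s')|+d\sum_{p<i<j}Q_i(s').\tag{5}$$

Let $z$ be the sum of $\mathbb EZ_j^*$ over non-records. By Lemma 3, the sum over all $j$ is at most $z+C\sqrt m$. Let $P_r$ be the sum of $\mathbb EQ_j^*$ over non-records with $d_j=r$. For these $j$, the intervals $[p(j),j)$ are disjoint, and every $i$ with $p(j)<i<j$ is a non-record with $d_i<r$. Hence (5) gives
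$$P_r\le\ell+2(z+C\sqrt m)+d\sum_{r'<r}P_{r'}.$$
It follows that $\sum_rP_r\le C(\ell+\sqrt m+z)$. Lemma 3 and the Cauchy–Schwarz inequality now give $z\le C\sqrt{\ell L(\ell+\sqrt m+z)}$, and therefore
$$z\le C\Big(\ell L+\sqrt{\ell L\sqrt m}\Big).\tag{6}$$
Finally, apply (3) with $t=T_v-1$. ∎

**Corollary 1.** *In a $d$-uniform tree, $\mathbb EQ_j^*\le9d^2L\,(dm)^{2^{-j}}$. Thus every internal vertex at depth at least $\log_2\log_2(dm)$ has expected maximum backlog $O(\log 2m)$.*

*Proof.* By (5) and Lemma 3, $\mathbb EQ_j^*\le1+2\mathbb EZ_{j-1}^*\le3d\sqrt{L\,\mathbb EQ_{j-1}^*}$. Use induction, starting from $Q_0^*=dm$. ∎

Our main theorem shows that a logarithmic cost per hop is unavoidable, and identifies the correct logarithm. Part (a) is proved in Appendix D, and parts (b) and (c) in Appendix E.

**Theorem 5.** *Run `fwr` on a $d$-uniform tree. Let $v$ have depth $\ell\ge2$, and put $\Phi=\sqrt m+\ell\log(2+m/\ell)$.*

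*(a) $\mathbb E\max\{T_u:\operatorname{depth}(u)\le\ell\}\le dm+C\Phi$.*

*(b) $\mathbb ET_v\ge dm+c\Phi-C$.*

*(c) If $d$ is fixed, $m\to\infty$ and $\ell\log m=o(\sqrt m)$, then for every $x\ge0$,*
$$\mathbb P\Big(T_v>dm+x\sqrt{d(d-1)m}\Big)\to e^{-2x^2}.$$

Taking $\ell=D$ in (a) and (b) determines the expected delay of the whole tree. For comparison we record two simpler facts, proved in Appendix F. The first is essentially known from [4, 5].

**Lemma 4.** *Let $v$ have depth $\ell\ge2$ in a $d$-uniform tree. Under `for` or `nca`, $\mathbb ET_v\ge dm+c\sqrt{m\ell}$. Under `fwr`, $T_v\ge(d-1)m\ell$ with positive probability.*

So on these trees, the expected excess of `fwr` is a vanishing fraction of that of `nca` whenever $\ell\to\infty$ and $m/\ell\to\infty$. We do not know whether the bound of Theorem 4, with $d$ in place of $b$, holds for a given target at distance $\ell$ from a single source in every bounded-degree digraph. Table 1 collects the results for uniform trees.

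| Algorithm and criterion | Time to reach depth $\ell\ge2$ |
|---|---|
| `fwr`, worst sample path | $\Theta(m\ell)$ |
| `for` or `nca`, expectation | $dm+\Omega(\sqrt{m\ell})$ |
| `fwr`, expectation | $dm+\Theta(\sqrt m+\ell\log(2+m/\ell))$ |

*Table 1: Synchronous $d$-uniform trees, with $d$ fixed and $m+\ell\to\infty$. The upper bound in the first row is from [6].*

## A Proof of Lemma 2

Put $\xi_j(r)=\mathbf 1\{U_j(r)\le1/b\}$ and $S_j(s)=\sum_{r\le s}(1/b-\xi_j(r))$. These are independent centered random walks. Write $\operatorname{osc}_JS_j$ for the maximum minus the minimum of $S_j$ on an interval $J$.

Suppose the first alternative fails, and use the notation of Lemma 1. Fix $j$, put $f(s)=B_j+(s-t_j-1)/b$, and let $s$ be the last time in $[t_j,t_{j+1}]$ with $N_j(s)\ge f(s)$. For $s<r\le t_{j+1}$, (2) gives $N_j(r)<f(r)\le W_j(r)/d_j$, so $Z_j(r)>0$. By (1), in rounds $s+2,\dots,t_{j+1}$ the vertex $u_j$ sends to $u_{j+1}$ whenever $\xi_j=1$. Hence
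$$B_{j+1}\ge B_j+(t_{j+1}-t_j)/b-2-\operatorname{osc}_{[t_j,t_{j+1}]}S_j.$$
Summing over $j$ gives $K_\ell(t)\ge t/b-2\ell-\Sigma$, where $\Sigma$ is the sum of the oscillations.

Let $w=\lceil t/\ell\rceil$ and $k_j=\lfloor t_j/w\rfloor$. There are at most $\binom{2\ell}{\ell}\le4^\ell$ possible sequences $(k_j)$. The intervals $J_j=[k_jw,(k_{j+1}+1)w]$ contain $[t_j,t_{j+1}]$ and have total length at most $2(t+\ell)$.

For a fixed interval $J$ and $0<\lambda\le1/2$, Doob's $L^2$ inequality applied to $e^{\pm\lambda S_j}$ gives
$$\mathbb Ee^{\lambda\operatorname{osc}_JS_j}\le8e^{4\lambda^2|J|/b}.$$
By independence and a union bound over $(k_j)$, the probability that the first alternative fails and $\Sigma>y$ is at most
$$32^\ell\exp\big(8\lambda^2(t+\ell)/b-\lambda y\big).$$
Put $A=4\ell+x$, and take $\lambda=\min\{1/2,\sqrt{Ab/(t+\ell)}\}$ and $y=9\sqrt{A(t+\ell)/b}+18A$. The probability is then at most $e^{-x}$. ∎

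## B Proof of Theorem 2

Take a directed complete binary tree of depth $h=D-2$. Give each of its $2^h$ leaves $d$ children, and give each of those $d$ children.

By Lemma 2 with $b=2$, all vertices at depth $h$ know every bitstring at time $t'=\lfloor9m/4\rfloor$, with probability tending to one as $m\to\infty$. Condition on choices at depths below $h$ for which this holds. The $2^h$ subtrees then evolve independently.

Consider a path through one subtree. We have $3m/4\le Q_h(t')\le dm$. By (4), $|Z_h(t')|\le C\sqrt m$ with probability at least $1/2$. The next $\lfloor m/2\rfloor$ transmissions of $u_h$ form a sample without replacement from its pending pairs. Put $t''=t'+\lfloor m/2\rfloor$. Given such a value of $Z_h(t')$, the variable $Z_h(t'')$ is an affine function of a hypergeometric variable, with mean $O(\sqrt m)$ and variance $\Theta(m)$. By the central limit theorem, for fixed $x>0$ and large $m$,
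$$\mathbb P\big(Z_h(t'')\ge x\sqrt m\big)\ge e^{-C(1+x^2)}.$$
For $x=c\sqrt h$ and large $h$, this is at least $2^{-h/2}$. So the event occurs in some subtree with probability at least $3/4$.

In that subtree, $W_{h+1}(t'')\le dN_h(t'')\le t''-x\sqrt m$, and $t''<dm$. The vertex $u_{h+1}$ therefore cannot finish its $dm$ transmissions before time $dm+x\sqrt m$. Each of them is needed by a leaf. ∎

## C Proof of Theorem 3

Put $b=b(v)$. The upper bound is Lemma 2 with $x=\log m$.

For the lower bound, let $\mathcal U=\{u_0\}\cup\{u\ne u_0:b(u)<b\}$, so that $v\notin\mathcal U$. Call $u\in\mathcal U$ a *gate* if it has a successor outside $\mathcal U$. Every gate has out-degree at least $b$.

Fix $0<\varepsilon<1/2$, and put $t'=\lfloor m/(2n)\rfloor$ and $t''=\lfloor(b-\varepsilon)m\rfloor$. Apply Lemma 2 at each time $t\le t''$, with degree bound $b-1$ and $x=2\log m$. With probability $1-o(1)$, every gate other than $u_0$ knows at least $\min\{m,\,t/(b-1)-o(m)\}$ bitstrings at each such time. A gate knowing $K$ bitstrings has backlog at least $bK-t$. Hence, with probability $1-o(1)$, all gates have backlog at least $\gamma m$ throughout $[t',t'']$, where $\gamma>0$ depends only on $\mathcal G$ and $\varepsilon$.

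Let $R(t)$ count the bitstrings not yet known outside $\mathcal U$. It falls by at most $n$ per round, so $R(t')\ge m/2$. While the backlog bound holds, its expected decrease in a round is at most $n^2R(t)/(\gamma m)$. Thus
$$\Big(1-\frac{n^2}{\gamma m}\Big)^{-(t-t')}R(t),$$
stopped when the bound fails, is a submartingale on $[t',t'']$ with increments bounded independently of $m$. Azuma's inequality gives $R(t'')>0$, and so $T_v>t''$, with probability $1-o(1)$. ∎

## D Proof of Theorem 5(a)

Put $\theta=1/d^2$ and $Y_j(s)=(|Z_j(s)|-Q_j(s)/4)^+$. By (4),
$$\mathbb E[e^{\theta Y_j(s)}\mid\mathcal F_j]\le3.\tag{7}$$
Write $Y_j[a,a']$ for the maximum of $Y_j$ on $[a,a']$.

Fix $t$. Suppose that $T_v>t$, and take the times $t_j$ from Lemma 1. For $1\le j\le i<\ell$ and $s\in[t_j,t_{i+1}]$, the time $s'$ in (5) is at least $t_j$, and $p(j)=j-1$. Therefore
$$\max_{[t_j,t_{i+1}]}|Z_j|\le\frac14+\frac12\max_{[t_{j-1},t_{i+1}]}|Z_{j-1}|+Y_j[t_j,t_{i+1}].$$
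Iterating this bound from $j=i$ down to $j=1$ and substituting into (3) gives
$$t\le dm+2\ell+2Z_0^*+2\Xi,\qquad \Xi=\sum_{1\le j\le i<\ell}w_{ji}\,Y_j[t_j,t_{i+1}],\tag{8}$$
where $w_{ji}=2^{j-i-1}$.

Now regard $0=t_0\le\dots\le t_\ell=t$ as a deterministic sequence. Since $\sum_iw_{ji}\le1$, convexity and (7) give
$$\mathbb E\Big[\exp\Big(\theta\sum_iw_{ji}Y_j[t_j,t_{i+1}]\Big)\,\Big|\,\mathcal F_j\Big]\le4+3\sum_iw_{ji}(t_{i+1}-t_j).$$
The variable on the left is $\mathcal F_{j+1}$-measurable, so these bounds multiply over $j$. For each $r$ we have $\sum_{j\le r\le i}w_{ji}\le2$, and hence $\sum_{j,i}w_{ji}(t_{i+1}-t_j)\le2t$. The inequality of arithmetic and geometric means yields
$$\mathbb Ee^{\theta\Xi}\le(4+6t/\ell)^\ell.$$

There are at most $\binom{t+\ell}{\ell}\le(e(1+t/\ell))^\ell$ sequences. There are at most $2d^\ell$ vertices of depth at most $\ell$, and the same bounds hold for each of them. Let $Z^*$ be the largest value of $Z_0^*$ over the children of the root, so that $\mathbb EZ^*\le C\sqrt m$. For $t=dm+2\ell+y$ with $y\ge0$, (8) gives
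$$\mathbb P\Big(\max_{\operatorname{depth}(u)\le\ell}T_u>t\Big)\le\mathbb P(Z^*\ge y/4)+C^\ell(1+t/\ell)^{2\ell}e^{-\theta y/4}.$$
We have $1+t/\ell\le(3+dm/\ell)(1+y/\ell)$ and $(1+y/\ell)^{2\ell}\le C^\ell e^{\theta y/8}$. So the last term is at most $\exp\big(C\ell\log(2+m/\ell)-\theta y/8\big)$. Bound it by the smaller of this quantity and $1$, and sum over $y$. ∎

## E Proof of Theorem 5(b) and (c)

Put $k=\ell-1$. Let $I_j(t)=t-W_j(t)$ count the idle rounds of $u_j$. For $1\le j\le k$, define the *gap*
$$G_j=I_j-I_{j-1}=Z_{j-1}+Q_j.\tag{9}$$
Gaps are nonnegative. Indeed, $G_j$ starts at $0$ and falls, by one, only when $u_{j-1}$ is idle and $u_j$ is not. At the start of such a round, $Z_{j-1}=0$ and $G_j=Q_j\ge1$.

### E.1 Reduction to idle time

At time $T_v$ the vertex $u_k$ knows every bitstring, so
$$T_v=dm+I_k(T_v)-Q_k(T_v).\tag{10}$$

We claim that $\mathbb EQ_k(T_v)\le C$. Condition on $\mathcal F_k$. When $u_k$ receives its last bitstring, it has some backlog $q$, of which $a=(q+Z_k)/d\ge1$ pairs are addressed to $v$. It sends these $q$ pairs in uniformly random order. Given $a$, the expected number left after the last pair for $v$ is $(q-a)/(a+1)$. By (4), $\mathbb P(a\le q/(2d))\le e^{-q/(4d^2)}$. The expectation is thus at most $2d+qe^{-q/(4d^2)}\le C$.

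For $s\le T_v$, (9) gives $I_k(T_v)\ge I_1(s)\ge Z_0(s)$. For $s\ge T_v$ we have $Z_0(s)\le0$. Also, $T_v\ge m$, and $u_k$ is idle in the first $k$ rounds. Hence
$$I_k(T_v)\ge\max\Big\{\max_sZ_0(s),\ k,\ I_k(m)\Big\}.\tag{11}$$

### E.2 The limit law

The increments of $Z_0$ are a uniformly random arrangement of $m$ copies of $1-d$ and $(d-1)m$ copies of $1$. Their sum is zero, and their sum of squares is $d(d-1)m$.

We use the following result [2, Theorem 24.1]. For arrays of numbers with sum $0$, sum of squares $1$ and largest absolute value tending to $0$, the partial sums in uniformly random order converge weakly to a Brownian bridge.

The maximum of the bridge exceeds $x$ with probability $e^{-2x^2}$, so this is the limiting tail of $\max_sZ_0(s)/\sqrt{d(d-1)m}$. In particular, $\mathbb E\max_sZ_0(s)\ge c\sqrt m$. By (3), (10) and (11),
$$-Q_k(T_v)\le T_v-dm-\max_sZ_0(s)\le\ell+\sum_{j=1}^kZ_j^*.$$
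The only record is $j=0$. If $\ell\log m=o(\sqrt m)$, then (6) shows that both outer expressions have expected absolute value $o(\sqrt m)$. This proves (c).

### E.3 Small gaps cause idleness

Fix an integer $h\ge1$. Call $j\in\{1,\dots,k-1\}$ *exposed* at time $t$ if
$$G_{j+1}(t)\le\min\{G_j(t),h\}\quad\text{and}\quad Q_{j+1}(t)\le h^2.$$

**Lemma 5.** *There is an integer $\Lambda\le Ch^4$ with the following property. Given any history up to time $t$ in which $j$ is exposed, with probability at least $e^{-Ch}$ one of $u_{j-1},u_j,u_{j+1}$ is idle in one of the next $\Lambda$ rounds.*

*Proof.* Say that a *stall* occurs when one of $Q_{j-1},Q_j,Q_{j+1}$ equals zero. We stop at the first stall. Until then all three vertices transmit, so $G_j$ and $\gamma=G_{j+1}$ are constant, and
$$Q_j=G_j-Z_{j-1},\qquad Q_{j+1}=\gamma-Z_j.$$
We force a stall in three phases.

*Phase 1.* Wait until $Z_j\ge0$. Initially $X=-Z_j\le h^2$. If $X>0$, stop it when it reaches $0$, when it reaches at least $4h^2$, or at a stall. It is a nonnegative supermartingale bounded by $A=4h^2+d$, so it reaches $4h^2$ with probability at most $1/4$.

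Each step has absolute value at least one, so $(A-X)^2$ grows by at least one per step in expectation. The expected stopping time is therefore at most $A^2$. Thus, with probability at least $1/2$, we obtain $Z_j\ge0$ or a stall within $4A^2$ rounds.

*Phase 2.* From now on, require $u_{j-1}$ to send to $u_j$ whenever $Z_{j-1}\ge0$. By (1), this has conditional probability at least $1/d$ in each round. The backlog $Q_j$ then increases whenever $Q_j\le G_j$, and otherwise falls by at most one. After $h$ rounds we have $Q_j\ge\min\{G_j,h\}\ge\gamma$, and this remains true afterwards. At the end of these $h$ rounds, $Z_j\ge-(d-1)h$.

*Phase 3.* Require in addition that $u_j$ never send to $u_{j+1}$. Then $Z_j$ rises by one per round. It reaches $\gamma$, which is a stall, within $dh$ rounds. When $Z_j=z<\gamma$, the required choice has probability
$$\frac{d-1-z/Q_j}{d}\ge\frac12\Big(1-\frac{z^+}{\gamma}\Big).$$
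Each value of $z$ occurs at most once, so the product of these bounds is at least $2^{-dh}\gamma!/\gamma^\gamma\ge2^{-dh}e^{-h}$.

The two vertices choose independently given the past. The total probability is therefore at least $\frac12d^{-(d+1)h}2^{-dh}e^{-h}$. ∎

### E.4 Counting idle rounds

Suppose that $h\ge1$, that $k\ge4(h+1)$, and that
$$\mathbb EI_k(m)\le hk/16.\tag{12}$$
Fix $t\le m$. Since $\sum_jG_j(t)\le I_k(m)$, with probability at least $3/4$ this sum is at most $hk/4$. In that case at least $3k/4$ of the gaps are at most $h$.

Call $i\ge2$ a *descent* if $G_i\le\min\{G_{i-1},h\}$. Start from any index with $G_i\le h$, and step backwards as long as the gap strictly decreases. Within $h$ steps we stop at a descent or at index $1$. The number of descents is therefore at least
$$\frac{3k}{4(h+1)}-1\ge\frac{k}{4h}.$$

By (4) and (9), $\mathbb E\sum_{i=1}^kQ_i(t)=\mathbb E\sum_{i=1}^kG_i(t)\le hk/16$. So the expected number of $i\ge1$ with $Q_i(t)>h^2$ is at most $k/(16h)$. The expected number of exposed indices is thus at least
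$$\frac34\cdot\frac k{4h}-\frac k{16h}=\frac k{8h}.$$

Apply Lemma 5 in $\lfloor m/\Lambda\rfloor$ disjoint windows of length $\Lambda$. An idle round of a vertex is counted for at most three indices $j$. Hence
$$\Big\lfloor\frac m\Lambda\Big\rfloor\frac k{8h}\,e^{-Ch}\le3\sum_{j=0}^k\mathbb EI_j(m)\le3(k+1)\,\mathbb EI_k(m)\le\frac{3hk^2}8.$$
It follows that $m/k\le e^{C_1h}$ for a constant $C_1=C_1(d)$.

Now choose $h=\lfloor\log(m/k)/(2C_1)\rfloor$. There are three cases.

- If $h\ge1$ and $k\ge4(h+1)$, then (12) must fail. So $\mathbb EI_k(m)\ge c\,\ell\log(2+m/\ell)$.
- If $h<1$, then $\ell\log(2+m/\ell)\le Ck$.
- If $h\ge1$ and $k<4(h+1)$, then $\ell\log(2+m/\ell)\le C\log^2(2m)\le C\sqrt m$.

In every case, (11) gives $\mathbb EI_k(T_v)\ge c\Phi$. Part (b) follows from (10). ∎

## F Proof of Lemma 4

Under `for` or `nca`, let $R_j(t)$ be the number of bitstrings, or the dimension of the space of combinations, known to $u_j$. Let $\xi_j(t)$ indicate that $u_j$ calls $u_{j+1}$ in round $t$. Then
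$$R_{j+1}(t)\le\min\{R_{j+1}(t-1)+\xi_j(t),\ R_j(t-1)\}.$$
With equality, this recursion describes $m$ customers passing through $\ell$ queues with i.i.d. geometric service times of mean $d$. Their completion time is the largest sum of service times along a monotone path in the $m\times\ell$ array [5], and $T_v$ is at least this large.

Split the customers into $k=\min\{m,\lfloor\ell/2\rfloor\}$ consecutive blocks of nearly equal size. In block $i$, use station $2i-1$ or $2i$, whichever has the larger sum. A block of size $w$ contributes at least $dw+c\sqrt w$ in expectation, so $\mathbb ET_v\ge dm+c\sqrt{mk}$. This suffices when $\ell\le2m$. When $\ell>2m$, any single path gives $\mathbb ET_v\ge d(m+\ell-1)$, which also suffices.

Under `fwr`, suppose that each $u_j$ sends to $u_{j+1}$ only when it has no other pending pair. This has positive probability. By induction, each $u_j$ with $j\ge1$ receives the bitstrings in $m$ consecutive rounds. Every $u_j$ therefore makes $(d-1)m$ other transmissions before its first one to $u_{j+1}$, and so $T_v\ge(d-1)m\ell$. ∎
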